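# The Price of Tight Bandwidth in Edge Network Planning: An Optimal ln(1/ε) Trade-off with Hard Server Capacities

Claude

*Autonomous unpublished manuscript*

***Abstract*—An edge network operator must choose a capacity level at every node and route requests to that capacity over links of limited bandwidth. We determine how well the total cost of this decision can be approximated on arbitrary undirected networks with splittable traffic. We give a deterministic polynomial-time algorithm that serves all requests, respects every server capacity exactly, and exceeds link bandwidths by a factor of at most $1+\varepsilon$. Its cost is at most $\ln(1/\varepsilon)+O(\sqrt{\ln(1/\varepsilon)})$ times the optimum, whatever the size of the network. Unless P = NP, the ratio cannot be reduced below $\ln(1/\varepsilon)-O(\ln\ln(1/\varepsilon))$. The algorithm extends to M/M/1 processing latencies and convex M/M/1 link delay costs. When bandwidth limits are replaced by link costs that are polynomials of degree $d$ with nonnegative coefficients, no constraint needs to be relaxed, and the best possible ratio is $(1+o(1))\ln d$ unless P = NP.**

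***Index Terms*—Edge computing, network planning, capacitated facility location, source location, approximation algorithms.**

## I. Introduction

In a Mobile Edge Computing (MEC) network, both computation and bandwidth are scarce. Cheap servers are useless if the links cannot bring requests to them, so capacity planning and routing have to be decided together.

Xiang, Elias, Martignon, Di Nitto and Niyato [1] model this decision with discrete capacity levels, an arbitrary topology, and queues at nodes and links. Their centralized program cannot be solved in acceptable time on their 100-node network. They therefore propose a fast game-based heuristic, which comes close to the centralized optimum in experiments. This leaves a basic question: can an efficient method guarantee a plan whose quality does not deteriorate as the network grows?

We answer this question for the cost-minimization problem underlying [1], with undirected links and multipath routing (Section IV-D lists the differences between the two models). The answer is governed by the bandwidth margin $\varepsilon$ that the operator can tolerate. Any fixed margin gives a constant approximation ratio, and the best ratio is asymptotically $\ln(1/\varepsilon)$. No margin is needed at the servers.

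Our contributions are as follows.

- We give a polynomial-time algorithm with ratio $\ln(1/\varepsilon)+O(\sqrt{\ln(1/\varepsilon)})$ that uses at most $1+\varepsilon$ times each bandwidth. Each node may have its own menu of hard capacities and prices.
- We extend this guarantee to queueing costs. For polynomial link costs of degree $d$ with nonnegative coefficients and no bandwidth limits, we obtain the ratio $\ln d+O(\sqrt{\ln d})$ with no violation.
- We prove that the leading terms $\ln(1/\varepsilon)$ and $\ln d$ are optimal unless P = NP.

Section II reviews earlier work and Section III explains the method. Section IV gives the model and the theorems. Sections V and VI develop the improvement step, and Section VII assembles the algorithm. Section VIII proves the lower bounds and Section IX concludes.

## II. Related Work

Without bandwidth limits, our problem is metric facility location with hard capacities. Pál, Tardos and Wexler [2] gave a constant-factor local search algorithm. Mahdian and Pál [3] extended it to arbitrary nondecreasing node costs, a setting known as universal facility location. An, Singh and Svensson [4] obtained a constant factor by linear programming. These results assume that rerouting a unit of demand costs at most a fixed metric distance, which fails when links can fill up. Zhao and Xiao [5] recently combined hard facility capacities with capacitated cables, but further cables can always be bought in their model.

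With bandwidth limits and no routing costs, the problem contains *simultaneous source location*. For general undirected graphs, Andreev et al. [6] use the optimal number of sources while exceeding bandwidths by a factor $O(\log^2 n\log\log n)$. They reach a factor $1+\varepsilon$ on graphs of bounded treewidth. With exact bandwidths, Wolsey's greedy method [7] gives a ratio logarithmic in the total integral demand, and the problem is set-cover hard even in undirected graphs [6], [8]. Facility location with congestion-dependent link costs is studied in [9].

We know of no earlier published algorithm for general undirected graphs that has a constant cost ratio with bandwidth factor $1+\varepsilon$, even without server capacities and routing costs. In the metric special case, the constants of [2], [3] are much better than ours.

Several of our tools have antecedents. The greedy analysis follows [7] and the greedy augmentation of [10], [11]. Filling already purchased capacity by a maximum flow resembles the partial assignments of [4]. The payment rule in Section VII-A is a local-ratio argument in the style of [12]. The lower bound uses Feige's partition systems [13], in the spirit of [14], [15], and the familiar device of simulating an arc by a saturated undirected link.

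## III. Approach Overview

The algorithm repeatedly improves a feasible plan. It charges rent for the capacity of the current plan and greedily buys other capacity to reduce that rent. Spending about $\ln(1/\delta)$ times the optimum removes all but a $\delta$ fraction of the load from most old servers. To close those servers, we must also remove this last fraction. Three steps make that possible.

1. **Relief.** We move as much load as possible into a base plan that is already paid for, subject to a separate routing budget for each old server. An exchange argument shows that the remainder can be routed to inexpensive capacity *above* the base plan. This is where undirected links are essential.
2. **Reservation.** We buy such capacity and reserve a $\delta$ fraction of it, and of the routes leading to it. The reserve absorbs the last fraction of the load and needs only $O(\delta)$ extra bandwidth.
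3. **Learning the base plan.** The optimal solution may itself need the reserved capacity. When this conflict is significant, the reservations identify nodes at which the optimum exceeds the base plan. We raise the base plan accordingly and try again.

One round turns a ratio $\alpha$ into $\ln(1/\varepsilon)+O(\sqrt\alpha)$ and uses a margin $O(\varepsilon/\alpha^2)$. The margins of successive rounds form a geometric series.

## IV. System Model

All data are nonnegative rationals. We write $a^+=\max\{a,0\}$, and $a(X)=\sum_{v\in X}a_v$ for a vector $a$ indexed by nodes.

### A. Network Planning

The network is an undirected graph $(V,E)$ with $n$ nodes, in which parallel links are allowed. Node $v$ has a finite menu of capacity levels. Level $L$ has price $f_v(L)$, where $f_v$ is strictly increasing and vanishes at the lowest level. The lowest level may be zero or may represent existing capacity.

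A *plan* $D$ selects one level $D_v$ at each node and costs $f(D)=\sum_v f_v(D_v)$. The coordinatewise maximum $D\vee D'$ of two plans is a plan, and it costs at most $f(D)+f(D')$.

### B. Request Routing

Requests arrive at node $v$ at rate $\lambda_v$. They may be split and processed anywhere. Link $e$ has bandwidth $B_e$ and unit cost $\phi_e$.

Fix a reference orientation of the links. A flow is a vector $x\in\mathbb R^E$, and $(\partial x)_v$ denotes its net inflow at $v$. The flow costs $\phi(x)=\sum_e\phi_e|x_e|$ and produces the loads $z=\lambda+\partial x$. For $t\ge1$, the pair $(D,x)$ is *$t$-feasible* if

$$0\le z_v\le D_v\quad\forall v,\qquad |x_e|\le tB_e\quad\forall e. \tag{1}$$

Every flow $y$ has a *conformal decomposition* into weighted paths and cycles that traverse links in the direction of $y$. The paths lead from nodes with $\partial y<0$ to nodes with $\partial y>0$.

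### C. Processing and Link Latency

We also treat two nonlinear models.

In the *queueing model*, a node is either inactive, with no load and no cost, or is assigned a level $L$ from a given list. With load $z<L$ it then costs $\theta_vL+\xi/(L-z)$. A link carrying an amount $X<B_e$ costs $\phi_eX+\xi_eX/(B_e-X)$. Here $\xi,\xi_e>0$.

In the *polynomial model*, nodes have menus as in Section IV-A and links have no bandwidth limit. A link carrying $X$ costs $g_e(X)$, where $g_e$ is a polynomial of degree at most $d$ with nonnegative coefficients and $g_e(0)=0$.

### D. Optimization Problem

The basic problem is

$$\mathrm{OPT}=\min\{f(D)+\phi(x):(D,x)\text{ is 1-feasible}\}. \tag{$\mathcal P$}$$

We assume that instances are feasible, which can be checked by linear programming. Throughout, $\varepsilon\in(0,1/2]$ is rational and $\ell=\ln(1/\varepsilon)$. All constants hidden in $O(\cdot)$ are absolute.

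**Theorem 1.** *A deterministic algorithm finds a $(1+\varepsilon)$-feasible solution of $(\mathcal P)$ of cost at most $(\ell+O(\sqrt\ell))\,\mathrm{OPT}$. Its running time is polynomial in the encoding length of the instance and of $\varepsilon$.*

Dividing the flow by $1+\varepsilon$ serves a $1/(1+\varepsilon)$ fraction of every request within the true bandwidths.

**Theorem 2.** *(a) In the queueing model, one can find a solution for the network with bandwidths $(1+\varepsilon)B_e$ whose cost in that network is at most $\ell+O(\sqrt\ell)$ times the optimum of the original network. The time is polynomial in the input size and $1/\varepsilon$.*

*(b) The polynomial model with $d\ge2$ has a $(\ln d+O(\sqrt{\ln d}))$-approximation that violates no constraint. The time is polynomial in the input size and $d$.*

**Theorem 3.** *Unless P = NP, the following hold for some constant $C$, even if every node with positive capacity can process the entire demand.*

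*(a) For every sufficiently small fixed $\varepsilon$, no polynomial-time algorithm for $(\mathcal P)$ always returns a $(1+\varepsilon)$-feasible solution of cost at most $(\ell-C\ln\ell)\,\mathrm{OPT}$.*

*(b) For every sufficiently large fixed $d$, the polynomial model has no polynomial-time $(\ln d-C\ln\ln d)$-approximation.*

**Remark (relation to [1]).** With a uniform price cap, revenue in the centralized program of [1] is constant, so that program minimizes cost plus latency. Our ratios refer to this quantity, not to profit. Our queueing model differs from that program in four ways.

- Links are undirected.
- There is no separate budget on total installed capacity.
- Of the link latency $\frac1{B-X}=\frac1B+\frac{X}{B(B-X)}$, we keep the second term and omit the fixed charge for using the link.
- An ingress node may reach a server along several paths.

When all $\phi_e$ vanish in $(\mathcal P)$, single paths can be restored. Debgupta, Morell and Skutella [16] efficiently convert any transshipment into one with the same supplies and demands and at most one path per source–sink pair, adding at most the largest demand to each arc. Applied to our solution, this preserves all server loads and adds at most the largest server load to each link.

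## V. Penalty Problem Formulation

### A. Definition and Marginal Gains

A *penalty problem* consists of a starting plan $T^0$, a demand vector $\mu\ge0$, bounds on the values $|x_e|$, link costs $c_e\ge0$, and node slopes $\pi_v\ge0$. Each level $L\ge T^0_v$ also has a threshold $\kappa_v(L)$ and a load limit $u_v(L)$, both nondecreasing in $L$. For a plan $T\ge T^0$, let

$$\Psi(T)=\min\ \sum_e c_e|x_e|+\sum_v\pi_v\big(z_v-\kappa_v(T_v)\big)^+, \tag{2}$$

where $x$ obeys the link bounds and $z=\mu+\partial x$ satisfies $0\le z_v\le u_v(T_v)$. This is a linear program, and $\Psi$ is nonincreasing in $T$. We assume $\Psi(T^0)<\infty$.

**Lemma 1.** *Let $T\ge T^0$ and $A$ be plans, and let $J=\{v:A_v>T_v\}$. For $v\in J$, let $T^v$ be $T$ with node $v$ raised to $A_v$. Then*

$$\sum_{v\in J}\big(\Psi(T)-\Psi(T^v)\big)\ge\Psi(T)-\Psi(T\vee A).$$

*Proof.* Let $x$ and $\bar x$ be optimal for $T$ and $T\vee A$, with loads $z$ and $\bar z$. Decompose $\bar x-x$ conformally. For $v\in J$, let $y^v$ consist of the paths ending at $v$. Let $y^0$ consist of all other paths and all cycles.

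In each flow $x+y^j$, every link flow and every load lies between its values under $x$ and $\bar x$. The load of $v\in J$ can rise only for $j=v$. Hence $x+y^v$ is admissible for $T^v$, and $x+y^0$ is admissible for $T$.

Let $\Delta_j$ be the objective value of $x+y^j$ under its plan, minus $\Psi(T)$. We have $\Delta_0\ge0$ and $\Delta_v\ge\Psi(T^v)-\Psi(T)$. It therefore suffices to show that $\sum_j\Delta_j\le\Psi(T\vee A)-\Psi(T)$, which we do term by term.

For a convex function $h$ and increments $\sigma_j$ of a common sign,

$$\sum_j\big(h(a+\sigma_j)-h(a)\big)\le h\Big(a+\sum_j\sigma_j\Big)-h(a). \tag{3}$$

This handles every link and every node outside $J$.

For $v\in J$, let $h$ and $\bar h$ be its penalty functions at levels $T_v$ and $A_v$. If $\bar z_v\ge z_v$, only $j=v$ contributes, and it contributes $\bar h(\bar z_v)-h(z_v)$. If $\bar z_v<z_v$, then $y^v=0$, and by (3) the total contribution is at most

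$$\big(\bar h(z_v)-h(z_v)\big)+\big(h(\bar z_v)-h(z_v)\big)\le\bar h(\bar z_v)-h(z_v).$$

The last inequality holds because $h-\bar h$ is nondecreasing. ∎

### B. Greedy Upgrading

The procedure Greedy starts at $T^0$. It repeatedly raises one node $v$ to a higher level $L$, choosing the pair that maximizes the decrease of $\Psi$ divided by $f_v(L)$. When no upgrade remains, it returns the plan in this sequence that minimizes $f+\Psi$.

**Lemma 2.** *Suppose that a plan $A$ and numbers $\Gamma>0$, $K\ge0$ satisfy $f(A)\le\Gamma$ and $f(A)+\Psi(T^0\vee A)\le\Gamma+K$. Then Greedy returns a plan $T$ with*

$$f(T)+\Psi(T)\le f(T^0)+K+\Gamma\big(1+\ln\max\{1,\Psi(T^0)/\Gamma\}\big).$$

*Proof.* Let $T^{(k)}$ be the plan after $k$ upgrades, and put $\psi_k=\Psi(T^{(k)})-K$. If $\psi_k>\Gamma$, then

$$\Psi(T^{(k)})-\Psi(T^{(k)}\vee A)\ge\psi_k-\Gamma+f(A)>0.$$

In particular $f(A)>0$. By Lemma 1, some upgrade has a ratio of at least $1+(\psi_k-\Gamma)/f(A)\ge\psi_k/\Gamma$.

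Define the increasing concave function $\chi$ by $\chi(\psi)=\psi$ for $\psi\le\Gamma$ and $\chi(\psi)=\Gamma(1+\ln(\psi/\Gamma))$ otherwise. While $\psi_k>\Gamma$,

$$f(T^{(k+1)})-f(T^{(k)})\le\frac\Gamma{\psi_k}(\psi_k-\psi_{k+1})\le\chi(\psi_k)-\chi(\psi_{k+1}).$$

The sequence cannot end while $\psi_k>\Gamma$. At the first $k$ with $\psi_k\le\Gamma$, summation gives $f(T^{(k)})+\psi_k\le f(T^0)+\chi(\psi_0)$. The claim follows because $\psi_0\le\Psi(T^0)$. ∎

## VI. Analysis of an Improvement Step

Assume $\mathrm{OPT}>0$. Fix an optimal solution $(D^*,x^*)$ with loads $z^*$, used only in the analysis. The step receives:

- a $t$-feasible solution $(D^\circ,x^\circ)$ with loads $z^\circ$;
- a number $\alpha\ge2$ with $f(D^\circ)+\phi(x^\circ)\le\alpha\,\mathrm{OPT}$;
- a number $0<\delta\le\alpha^{-2}$;
- an arbitrary plan $H$, called the *base plan*.

Put $p_v=f_v(D^\circ_v)$. To *retain* $v$ means to raise its level to $D_v^\circ$ if it is lower, which costs at most $p_v$. Let

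$$N(H)=\{v:D^*_v>H_v\}.$$

### A. Relief

Node $v$ has *excess* $m_v=(z^\circ_v-H_v)^+$ and *room* $s_v=(H_v-z^\circ_v)^+$. Replace each link by two opposite arcs of length $\phi_e$, with residual capacities $tB_e-x^\circ_e$ and $tB_e+x^\circ_e$. The cost of a weighted path is its weight times its length.

A *relief flow* is a collection of weighted directed paths that respects the residual capacities and satisfies, at each node $v$:

- the paths starting at $v$ have total weight at most $m_v$ and total cost at most $\alpha p_v$;
- the paths ending at $v$ have total weight at most $s_v$.

Compute a relief flow $w$ of maximum total weight. This is a linear program with one commodity per starting node. The *remainder* $r_v$ is $m_v$ minus the weight that starts at $v$.

The flow $x^\circ+w$ obeys the bounds $tB_e$, has loads between $0$ and $H_v+r_v$, and costs at most $\phi(x^\circ)+\alpha p(V)$. Moreover,

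$$r_v>0\ \Longrightarrow\ D^\circ_v\ge H_v+r_v\ \text{ and }\ p_v>0. \tag{4}$$

The next lemma routes the whole remainder without using any capacity of the base plan.

**Lemma 3.** *There are a plan $A$ and a flow $y$ with $f(A)\le3\,\mathrm{OPT}$, $\phi(y)\le2\alpha^2\,\mathrm{OPT}$, $|y_e|\le2tB_e$ for all $e$, and*

$$0\le r_v+(\partial y)_v\le(A_v-H_v)^+\quad\forall v.$$

*Proof.* Let $w^*$ be the paths of a conformal decomposition of $x^*-x^\circ$. They respect the residual capacities, and their total cost is at most $(\alpha+1)\mathrm{OPT}$.

Let $Q$ be the set of nodes $v$ such that the paths of $w^*$ starting at $v$ cost more than $\alpha p_v$. Then $p(Q)\le2\,\mathrm{OPT}$. Obtain $A$ from $D^*$ by retaining all nodes of $Q$, so that $f(A)\le3\,\mathrm{OPT}$. Put $a_v=(A_v-H_v)^+$.

For $X\subseteq V$, let $w_{\rm in}(X)$ be the flow of $w$ on arcs entering $X$, and let $w^*_{\rm out}(X)$ be the flow of $w^*$ on arcs leaving $X$. We claim that

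$$r(X)\le a(X)+w_{\rm in}(X)+w^*_{\rm out}(X). \tag{5}$$

To prove this, we replace $w$ by $w^*$ inside $X$. Set $m'_v=0$ for $v\in Q$ and $m'_v=\min\{m_v,(z_v^\circ-z^*_v)^+\}$ otherwise. Set $l_v=(z^*_v-\max\{z_v^\circ,H_v\})^+$.

For $v\notin Q$, checking the cases $z_v^*\le z_v^\circ$ and $z_v^*>z_v^\circ$ gives $m_v-m'_v+l_v=(z^*_v-H_v)^+$. For $v\in Q$ we have $z_v^*<z_v^\circ$, so the same expression equals $m_v$. In both cases,

$$m_v-m'_v+l_v\le a_v. \tag{6}$$

Scale down the paths of $w^*$ starting at each $v$ to total weight $m'_v$, and keep only the paths contained in $X$. Then scale down the paths ending at each $v$, where necessary, to total weight $s_v$. This last operation loses at most $l_v$ at $v$. The result is a relief flow contained in $X$. By (6), its weight is at least

$$m'(X)-w^*_{\rm out}(X)-l(X)\ge m(X)-a(X)-w^*_{\rm out}(X).$$

Add the paths of $w$ that avoid $X$. The two collections share no node, so their union is a relief flow. The discarded paths of $w$ have weight at most $m(X)-r(X)+w_{\rm in}(X)$. Since $w$ has maximum weight, (5) follows.

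Now give each arc a capacity equal to the flow of $w^*$ on it plus the flow of $w$ on the opposite arc. By (5) and the max-flow min-cut theorem, the supplies $r_v$ can be routed within these capacities to sinks of capacities $a_v$. Let $y$ be the resulting net flow.

Two opposite residual capacities sum to $2tB_e$, so $|y_e|\le2tB_e$. The cost of $y$ is at most the sum of the costs of $w$ and $w^*$. This sum is at most $(\alpha^2+\alpha+1)\mathrm{OPT}\le2\alpha^2\,\mathrm{OPT}$. ∎

### B. Reservation

Consider the penalty problem $\Psi_1$ with starting plan $H$, demands $r$, link bounds $2tB_e$, link costs $\phi_e/\alpha^2$, and

$$\kappa_v(L)=L-H_v,\qquad u_v(L)=\max\{L-H_v,\ r_v\}.$$

Its slope at $v$ is $2p_v/r_v$ if $r_v>0$, and zero otherwise.

The zero flow gives $\Psi_1(H)\le2\alpha\,\mathrm{OPT}$. Lemma 3 gives $f(A)+\Psi_1(H\vee A)\le5\,\mathrm{OPT}$.

Run Greedy. Let $T'$ be its output, $y$ an optimal flow for $\Psi_1(T')$, and $r'=r+\partial y$. Obtain $T$ from $T'$ by retaining each node $v$ with $r_v>0$ whose penalty is at least $p_v$. The penalties pay for these retentions. Lemma 2, with $\Gamma=5\,\mathrm{OPT}$ and $K=0$, therefore gives

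$$f(T)+\phi(y)/\alpha^2\le f(H)+5(1+\ln\alpha)\,\mathrm{OPT}. \tag{7}$$

Let $U=\{v:T_v<H_v+r_v\}$ be the set of nodes that still cannot hold their own remainder. Every $v\in U$ has $r_v>0$.

**Lemma 4.** *One can compute weighted* reserve paths, *which start in $U$ and may consist of a single node, with the following properties. Let $b_{vi}$ be the total weight from $v$ to $i$, and let $b_i=\sum_{v\in U}b_{vi}$.*

1. *$\sum_i b_{vi}=\delta r_v/2$ for every $v\in U$.*
2. *$b_i\le T_i-H_i$ for every node $i$.*
3. *If $i\in U$ and $v\ne i$, then $b_{vi}=0$.*
4. *The total weight on link $e$ is at most $\delta|y_e|$.*

*Proof.* Let $v\in U$. By (4), it was not retained. Hence $T_v=T'_v$, $r'_v\le r_v$, and $(r'_v-(T_v-H_v))^+<r_v/2$.

Decompose $y$ conformally and keep the paths starting in $U$. Those starting at $v$ have weight $r_v-r'_v$, and none of them ends in $U$. If one ends at $i$, then $r'_i>r_i$. The load limit then forces $r'_i\le T_i-H_i$, so the weight ending at $i$ is at most $T_i-H_i$.

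At each $v\in U$, add a single-node path of weight $\min\{r'_v,T_v-H_v\}$. The total weight starting at $v$ is now

$$r_v-(r'_v-(T_v-H_v))^+>r_v/2.$$

Scale these paths to total weight $\delta r_v/2$. The scaling factor is below $\delta$, so all four properties hold. ∎

### C. Closing Old Servers

Define slopes and weights by

$$\pi_v=\frac{2p_v}{\delta r_v}\quad(v\in U),\qquad\omega_i=\sum_{v\in U}\pi_vb_{vi}\quad(i\in V). \tag{8}$$

Thus each $v\in U$ spreads its price $p_v$ over the nodes that hold its reserve. For $i\notin U$, put $\pi_i=\omega_i/b_i$, or $\pi_i=0$ if $b_i=0$. By Lemma 4, $\pi_ib_i=\omega_i$ at every node, and

$$\omega(V)=p(U)\le\alpha\,\mathrm{OPT},\qquad\omega_i>0\ \Longrightarrow\ T_i>H_i. \tag{9}$$

**Lemma 5.** *One can compute a $t(1+2\delta)$-feasible solution of cost at most*

$$f(H)+\omega(N(H))+\big(\ln(1/\delta)+6\ln\alpha+8\big)\mathrm{OPT}.$$

*Proof.* Consider the penalty problem $\Psi_2$ with starting plan $T$, demands $\lambda$, link bounds $tB_e$, link costs $\phi_e$, the slopes $\pi$ just defined, and

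$$\kappa_i(L)=L-b_i,\qquad u_i(L)=\max\{L,\ H_i+r_i\}.$$

*Initial value.* The flow $x^\circ+w$ is admissible for $T$. Its penalty is at most $\omega_i$ at $i\notin U$, and at most $\omega_v+\pi_vr_v$ at $v\in U$. Since $\alpha+1\le1/\delta$,

$$\Psi_2(T)\le\phi(x^\circ)+(\alpha+1+2/\delta)\,p(V)\le(3\alpha/\delta)\,\mathrm{OPT}.$$

*Comparison with the optimum.* The flow $x^*$ is admissible for $T\vee D^*$, and its penalty at each node $i$ is at most $\omega_i$. If $i\notin N(H)$, then $z_i^*\le H_i\le T_i-b_i$, so the penalty is zero. Therefore

$$f(D^*)+\Psi_2(T\vee D^*)\le\mathrm{OPT}+\omega(N(H)).$$

By Lemma 2, with $\Gamma=\mathrm{OPT}$ and $K=\omega(N(H))$, Greedy returns a plan $D'$ with

$$f(D')+\Psi_2(D')\le f(T)+\omega(N(H))+\big(1+\ln(3\alpha/\delta)\big)\mathrm{OPT}. \tag{10}$$

*Removing overloads.* Let $x'$ be optimal for $\Psi_2(D')$, with loads $z'$. The overload $o_i=(z'_i-D'_i)^+$ vanishes outside $U$. Let $\tau_i\in[0,1]$ be the fraction of the reserve at $i$ that $x'$ occupies:

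$$\tau_ib_i=\min\{b_i,\ (z'_i-D'_i+b_i)^+\},$$

with $\tau_i=1$ if $b_i=0$. The total penalty equals

$$\sum_i\tau_i\omega_i+\sum_{v\in U}\pi_vo_v=\sum_{v\in U}\pi_v\Big(o_v+\sum_i\tau_ib_{vi}\Big). \tag{11}$$

If the term of $v$ on the right of (11) is at least $p_v$, retain $v$. That term pays for the retention. By (4), the capacity of $v$ becomes at least $\max\{D'_v,H_v+r_v\}\ge z'_v$.

For every other $v\in U$, (8) and property 1 of Lemma 4 give

$$o_v<\sum_i(1-\tau_i)\,b_{vi}.$$

If $o_v>0$, then $\tau_v=1$, so by property 3 only nodes outside $U$ contribute to this sum. Send $o_v$ along the reserve paths of $v$, using at most a fraction $1-\tau_i$ of each path that ends at $i$. The load of $v$ falls to $D'_v$. A node $i\notin U$ receives at most $(1-\tau_i)b_i\le D'_i-z'_i$ in total, and no node of $U$ receives anything. All server capacities are now respected.

By property 4, the added flow is at most $\delta|y_e|\le2t\delta B_e$ on link $e$. It costs at most $\delta\phi(y)\le\phi(y)/\alpha^2$. The final cost is thus at most $f(D')+\Psi_2(D')+\phi(y)/\alpha^2$. Inequalities (7) and (10), together with $6+\ln3<8$, give the stated bound. ∎

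## VII. Algorithms

### A. Learning the Base Plan

Lemma 5 calls for a base plan with both $f(H)$ and $\omega(N(H))$ small. Algorithm 1 encounters such a plan without knowing $N(H)$.

**Algorithm 1** *One Round, with input $(D^\circ,x^\circ,t,\alpha,\delta)$*

1. Set an account $P_v=0$ at every node.
2. Let $H_v$ be the highest level of $v$ whose price is at most $P_v$.
3. Run the step of Section VI with base plan $H$. Record its solution and its weights $\omega$.
4. If $\omega=0$, return the cheapest recorded solution.
5. Increase all accounts $P_v$ at rates $\omega_v$ until some account reaches the price of the next level of its node. Go to step 2.

**Lemma 6.** *Algorithm 1 terminates and returns a $t(1+2\delta)$-feasible solution of cost at most $\big(\ln(1/\delta)+2\sqrt\alpha+6\ln\alpha+8\big)\mathrm{OPT}$.*

*Proof.* By (9), a node with $\omega_v>0$ has a level above $H_v$. Each execution of step 5 therefore raises $H$, and the algorithm terminates.

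Consider the first iteration in which $\omega(N(H))\le\omega(V)/\sqrt\alpha$. Such an iteration exists because the last one has $\omega=0$. In every earlier iteration, more than a $1/\sqrt\alpha$ fraction of the payment went to nodes with $H_v<D^*_v$.

Node $v$ receives at most $f_v(D^*_v)$ in total while $H_v<D_v^*$. Hence, in the iteration considered,

$$f(H)\le P(V)\le\sqrt\alpha\,f(D^*)\le\sqrt\alpha\,\mathrm{OPT}.$$

By (9), also $\omega(N(H))\le\sqrt\alpha\,\mathrm{OPT}$. Apply Lemma 5 to this iteration. ∎

### B. Computation of the Plan

**Algorithm 2** *Planning with Margin $\varepsilon$*

1. For each price $F$ occurring in a menu, give every node its highest level of price at most $F$, and compute a cheapest 1-feasible flow if one exists. Let $(D,x)$ be the cheapest solution found. If it costs zero, return it.
2. Choose an integer $\alpha_0\in[400+4\ell,\,402+4\ell]$ and put $\alpha_j=2^j\alpha_0$. Let $j^*\ge0$ be the least index with $\alpha_{j^*}\ge n$. Set $t=1$.
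3. For $j=j^*,\dots,0$:
   - run Algorithm 1 on $(D,x,t,\alpha_j,\delta_j)$ with $\delta_j=\varepsilon/\alpha_j^2$;
   - replace $D$ by the returned plan and $t$ by $t(1+2\delta_j)$;
   - replace $x$ by a basic cheapest $t$-feasible flow for $D$.
4. Return $(D,x)$.

*Proof of Theorem 1.* The choice $F=\max_vf_v(D_v^*)$ gives a plan that dominates $D^*$ and costs at most $nf(D^*)$. The initial solution therefore costs at most $n\,\mathrm{OPT}$.

If round $j$ starts with cost at most $\alpha_j\mathrm{OPT}$, then by Lemma 6 it ends with cost at most $G(\alpha_j)\mathrm{OPT}$, where

$$G(\alpha)=\ell+2\sqrt\alpha+8\ln\alpha+8.$$

For $\alpha\ge400$ we have $2\sqrt\alpha+8\ln\alpha+8\le\alpha/4$: the inequality holds at $400$, and the left side has derivative at most $0.07$ from there on. Also $\ell\le\alpha_j/4$. Thus $G(\alpha_j)\le\alpha_j/2$, which is the bound required by the next round.

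The final ratio is $G(\alpha_0)=\ell+O(\sqrt\ell)$. The final bandwidth factor is

$$\prod_j(1+2\varepsilon/\alpha_j^2)\le\exp(3\varepsilon/\alpha_0^2)\le1+\varepsilon.$$

The running time is bounded in the next subsection. ∎

### C. Complexity Analysis

Let $M$ be the total number of levels in all menus. Greedy solves $O(M^2)$ linear programs, a round has at most $M$ iterations, and there are $O(\log(2n))$ rounds. The algorithm thus solves $O(M^3\log(2n))$ linear programs.

All numbers have polynomial length. Each round starts from a basic flow determined by the input, a plan and $t$. The step of Section VI depends only on the input of the round and on the plan $H$, and it can use basic solutions throughout. The durations of the payments in Algorithm 1 solve a triangular linear system whose entries are prices and weights $\omega_v$, so they also have polynomial length.

### D. Latency Costs

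Let $\hat g$ be a convex, nondecreasing, piecewise linear link cost on a bounded interval, with $\hat g(0)=0$. Represent it by one parallel link per segment, with bandwidth equal to the length of the segment and unit cost equal to its slope. An amount $X$ can then be carried at cost $\hat g(X)$. Conversely, a flow of net amount $X$ that uses at most $t$ times each bandwidth costs at least

$$t\,\hat g(X/t). \tag{12}$$

*Proof of Theorem 2(a).* Put $\eta=\varepsilon/3$. Give node $v$ the free level $0$. For each original level $L$ and each integer $k\ge1$, also offer the capacity $L(1-(1+\eta)^{-k})$ at price $\theta_vL+\xi(1+\eta)^k/L$.

Any load within this capacity has true cost at most this price. Conversely, a load $0<z<L$ fits the least $k$ with $(1+\eta)^k\ge L/(L-z)$, at a price of at most $1+\eta$ times its true cost.

Polynomially many values of $k$ suffice. Indeed, activating the top level everywhere and maximizing the least slack by linear programming bounds the optimum by $2^{\mathrm{poly}}$. Delete dominated offers to obtain a menu.

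For link $e$, interpolate $g(X)=\phi_eX+\xi_eX/((1+\eta)B_e-X)$ on $[0,B_e]$. Choose $O(\eta^{-1}\log(1/\eta))$ breakpoints so that the denominator changes by a factor of at most $1+\eta$ on each segment. On a segment with right endpoint $X'$, the chord is at most $Xg(X')/X'$. Hence $g\le\hat g\le(1+\eta)g$.

The resulting instance of $(\mathcal P)$ has optimum at most $1+\eta$ times the original optimum. Apply Theorem 1 with margin $\eta$. By (12), a link carrying $X\le(1+\eta)B_e$ is charged at least

$$\phi_eX+\frac{\xi_eX}{(1+\eta)^2B_e-X}.$$

This is at least its true cost at bandwidth $(1+\varepsilon)B_e$. The overall ratio is $(1+\eta)(\ell+O(\sqrt\ell))=\ell+O(\sqrt\ell)$. ∎

*Proof of Theorem 2(b).* A maximum flow on the free links and free levels finds a solution of cost zero if one exists. Otherwise, every solution either pays a positive price or sends an amount $2^{-\mathrm{poly}}$ over a link of nonzero cost. The optimum is then at least a computable bound of the form $2^{-\mathrm{poly}}$.

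Put $\eta=1/(d\lceil\log_2d\rceil)$. An optimal flow may be taken acyclic, so that it carries at most $\lambda(V)$ on every link. Interpolate $g_e$ at $0$ and at the points $\lambda(V)(1+\eta)^{-k}$ for $k=0,1,\dots$. Stop at a point $X_0$ for which $\sum_eg_e(X_0)$ is at most $\eta$ times the lower bound on the optimum. This takes polynomially many points, and

$$g_e(X)\le\hat g_e(X)\le(1+\eta)^dg_e(X)+g_e(X_0).$$

Apply Theorem 1 with margin $\eta$. By (12) and $g_e(X)\le(1+\eta)^dg_e(X/(1+\eta))$, the true cost is at most $(1+\eta)^d$ times the computed cost. Since $(1+\eta)^d=1+O(1/\ln d)$, the ratio is $\ln d+O(\sqrt{\ln d})$. ∎

## VIII. Lower Bounds

A *Label Cover* instance has a biregular bipartite graph with sides $Y$ and $Z$, an alphabet $\Sigma$, and a map $\Pi_e:\Sigma\to\Sigma$ on every edge. A labeling satisfies $e$ if $\Pi_e$ maps the label of its endpoint in $Y$ to the label of its endpoint in $Z$.

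We use the following consequence of the PCP and parallel repetition theorems [17], [18]; see [13] for regularity. There is a constant $c_0$ such that, for every fixed $s\in(0,1/2]$, it is NP-hard to distinguish two kinds of instances with $|\Sigma|\le s^{-c_0}$. In a YES instance all edges can be satisfied. In a NO instance at most an $s$ fraction can be satisfied.

We need a covering instance in which each element belongs to few sets, so we give the construction in full.

**Lemma 7.** *Fix an integer $\beta\ge2$ and let $\rho=e^{-\beta-2}/(2\beta+4)$. There is $k=\beta^{O(1)}$ for which the following problem is NP-hard. Given an integer $R\ge1$ and a set system in which each element lies in at most $k$ sets, distinguish between:*

- *YES: some $R$ sets cover all elements;*
- *NO: every family of at most $\beta R$ sets leaves at least a $\rho$ fraction of the elements uncovered.*

*Proof.* Put $q=\beta+1$, $m=(q+1)\beta$ and $s=1/(q^2m^2(q+1))$. Take a Label Cover instance for this $s$, and let $R=|Y|$.

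An element is a tuple $(z,e_1,\dots,e_q,h)$, where $z\in Z$, the $e_j$ are edges at $z$ with repetition allowed, and $h:\Sigma\to\{1,\dots,q\}$. There is one set for each pair $(y,\sigma)\in Y\times\Sigma$. It contains the element if, for some $j$, the edge $e_j$ has endpoint $y$ and $h(\Pi_{e_j}(\sigma))=j$. Each element lies in at most $k=q\lfloor s^{-c_0}\rfloor$ sets.

In a YES instance, choose the sets given by a satisfying labeling. An element is covered through the index $j$ that $h$ assigns to the label of $z$.

In a NO instance, fix at most $\beta R$ sets, and let $S_y$ be the list of labels chosen at $y$. Draw a uniform element, and let $y_j\in Y$ be the endpoint of $e_j$. By regularity, $\mathbb E\sum_j|S_{y_j}|\le q\beta$. By Markov's inequality, $\sum_j|S_{y_j}|\le m$ with probability at least $1/(q+1)$.

Fix $j\ne j'$, and let $\zeta$ be the probability that both lists have size at most $m$ and that $\Pi_{e_j}(S_{y_j})$ meets $\Pi_{e_{j'}}(S_{y_{j'}})$. Label each $y$ by a random member of $S_y$. Independently, label each $z$ by choosing a random edge at $z$ and projecting a random member of the list at its other endpoint. Use arbitrary labels when a list is empty. This satisfies an expected fraction of at least $\zeta/m^2$ of the edges, so $\zeta\le m^2s$.

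There are fewer than $q^2/2$ pairs $j,j'$. With probability at least $1/(2(q+1))$, the projected lists are therefore pairwise disjoint and have total size at most $m$. In that case the random function $h$ leaves the element uncovered with probability at least

$$(1-1/q)^m\ge e^{-m/(q-1)}=e^{-\beta-2}.\qquad∎$$

*Proof of Theorem 3.* Take an instance from Lemma 7 with $N$ elements, and let $k_j$ be the number of sets containing element $j$. We may assume $k_j\ge1$, since otherwise the answer is NO.

Build the following network, in which an *unlimited* level equals the total demand.

- Each set $S$ is a node with demand $|S|$. It has the free level $0$ and an unlimited level of price $1$.
- Each element $j$ is a node with demand $2$ and no capacity.
- Each element $j$ has a link of bandwidth $k_j$ to a private node with no demand and free unlimited capacity.
- A link of bandwidth $1$ joins $S$ and $j$ whenever $j\in S$.

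All link costs are zero. The total bandwidth is $W=2\sum_jk_j\le2kN$.

In the YES case, open the nodes of a cover and let them process their own demand. Each unopened set sends one unit to each of its elements. Element $j$ sends one unit to an open set, and sends the rest, which is at most $k_j$, to its private node. This solution is 1-feasible and costs at most $R$.

In the NO case, consider a plan of cost at most $\beta R$. Let $X$ consist of the unopened sets and the $u\ge\rho N$ uncovered elements. No node of $X$ has capacity. Let $I_1$ and $I_2$ count the incidences of unopened sets with uncovered and covered elements, respectively.

The demand in $X$ is $I_1+I_2+2u$. The links leaving $X$ have total bandwidth $I_1+I_2$, where $I_1$ accounts for the private links of the uncovered elements. Every flow that serves all demand therefore satisfies

$$\sum_e(|x_e|-B_e)^+\ge2u\ge(\rho/k)\,W\ge e^{-\beta}\beta^{-c}\,W \tag{13}$$

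for an absolute constant $c>0$.

For part (a), take $\beta=\lfloor\ell-c\ln\ell\rfloor$. Then $e^{-\beta}\beta^{-c}>\varepsilon$. By (13), every $(1+\varepsilon)$-feasible solution in the NO case costs more than $\beta R$. An algorithm with ratio $\beta$ would distinguish the two cases.

For part (b), take $\beta=\lfloor\ln d-(c+2)\ln\ln d\rfloor$ and replace the bandwidth limits by the costs

$$g_e(X)=\frac{R\,B_e}{\beta W}\Big(\frac X{B_e}\Big)^d.$$

The YES solution costs at most $(1+1/\beta)R$. In the NO case, use the inequality $a^d\ge d(a-1)^+$ for $a\ge0$. By (13), a plan of cost at most $\beta R$ incurs a link cost of at least $R\,d\,e^{-\beta}\beta^{-c-1}>\beta R$. Every solution thus costs more than $\beta R$. Since $(\beta-1)(1+1/\beta)<\beta$, an algorithm with ratio $\beta-1$ would distinguish the two cases. ∎

## IX. Conclusion

On undirected networks with splittable traffic, joint capacity planning and routing has the approximation threshold $(1+o(1))\ln(1/\varepsilon)$ at bandwidth margin $\varepsilon$, assuming P ≠ NP. Hard server capacities, arbitrary price menus and routing costs do not change the leading term. For polynomial link costs of degree $d$ with nonnegative coefficients, the threshold is $(1+o(1))\ln d$ with no relaxation.

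These are worst-case results. The lower-order terms are large, giving a ratio of about 100 for moderate $\varepsilon$, and we have not evaluated the algorithm numerically. Our guarantees do not cover an exact planning budget, fixed charges on links, or single-path routing with positive link costs.

## References

[1] B. Xiang, J. Elias, F. Martignon, E. Di Nitto, and D. Niyato, "Game theoretic resource planning and request scheduling in mobile edge computing networks," in *IFIP Networking*, 2023.

[2] M. Pál, É. Tardos, and T. Wexler, "Facility location with nonuniform hard capacities," in *IEEE FOCS*, 2001.

[3] M. Mahdian and M. Pál, "Universal facility location," in *ESA*, 2003.

[4] H.-C. An, M. Singh, and O. Svensson, "LP-based algorithms for capacitated facility location," *SIAM J. Comput.*, vol. 46, no. 1, 2017.

[5] J. Zhao and M. Xiao, "A constant-factor approximation for capacitated-cable facility location with hard facility capacities," arXiv:2611.40341, 2026.

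[6] K. Andreev, C. Garrod, D. Golovin, B. Maggs, and A. Meyerson, "Simultaneous source location," *ACM Trans. Algorithms*, vol. 6, no. 1, 2009.

[7] L. A. Wolsey, "An analysis of the greedy algorithm for the submodular set covering problem," *Combinatorica*, vol. 2, no. 4, 1982.

[8] D. Chakrabarty, R. Krishnaswamy, S. Li, and S. Narayanan, "Capacitated network design on undirected graphs," in *APPROX*, 2013.

[9] T. Lianeas, M. Mertzanidis, and A. Nikolidaki, "Facility location for congesting commuters and generalizing the cost-distance problem," preprint, 2025.

[10] S. Guha and S. Khuller, "Greedy strikes back: Improved facility location algorithms," *J. Algorithms*, vol. 31, no. 1, 1999.

[11] M. Charikar and S. Guha, "Improved combinatorial algorithms for facility location problems," *SIAM J. Comput.*, vol. 34, no. 4, 2005.

[12] R. Bar-Yehuda and S. Even, "A local-ratio theorem for approximating the weighted vertex cover problem," *Ann. Discrete Math.*, vol. 25, 1985.

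[13] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, vol. 45, no. 4, 1998.

[14] L. Trevisan, "Non-approximability results for optimization problems on bounded degree instances," in *ACM STOC*, 2001.

[15] D. Moshkovitz, "The projection games conjecture and the NP-hardness of ln n-approximating set-cover," *Theory Comput.*, vol. 11, 2015.

[16] S. Debgupta, S. Morell, and M. Skutella, "Unsplittable transshipments," arXiv:2602.07230, 2026.

[17] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, "Proof verification and the hardness of approximation problems," *J. ACM*, vol. 45, no. 3, 1998.

[18] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, vol. 27, no. 3, 1998.
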